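# The exact limit to improving Monte Carlo policy evaluation for expectiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many trajectories can be saved over Monte Carlo when estimating the $\nu$-expectile of the cumulative cost of a finite-horizon, layered Markov chain. Patel et al. (2026) proved that Monte Carlo has the optimal worst-case order in the sample size. First, we show that their mean-squared error bound is also asymptotically exact in its constant. Next, we turn to individual instances, where the Markov structure can help. On no instance can an estimator improve on Monte Carlo, in the local asymptotic minimax sense, by more than a factor $1/(4\nu(1-\nu))$. Our main result is that, with $\kappa=\nu/(1-\nu)$, the largest possible factor is
$$(1+o(1))\,\frac{\kappa}{\sqrt{8\log\kappa}}\qquad\text{as }\nu\to1.$$
The lower bound on the error holds for every horizon, state space and square-integrable cost. It rests on a sharp projection inequality for additive functionals of Markov chains. Finally, we construct a gambler's ruin chain of size polylogarithmic in $\kappa$ on which the certainty-equivalence estimator attains this factor.

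## 1 Introduction

The simplest way to evaluate the risk of a policy is Monte Carlo: keep the total cost of each trajectory and compute the risk of the empirical law. Patel et al. (2026) analyze this estimator for the expectile of Newey and Powell (1987). They show that its error has the optimal order in the sample size, and they leave the dependence on the level and the horizon open.

A worst-case statement does not say what is lost on a given problem by discarding the states and the single-stage costs. For the mean of a layered chain, nothing is lost. For an expectile, one can do better by recombining pieces of trajectories that meet in a common state. We determine how much better. Our contributions are as follows.

**Worst case:** The mean-squared error (MSE) bound of Patel et al. is asymptotically minimax, including its constant, for every level and horizon.

**Lower bound on every instance:** Every estimator needs at least a fraction $4\nu(1-\nu)$ of the trajectories that Monte Carlo needs. For large $\kappa$, it needs at least a fraction $(\sqrt{8\log\kappa}-O(\log\log\kappa))/\kappa$.

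**Matching construction:** On an explicit chain, a fraction $(\sqrt{8\log\kappa}+O(1))/\kappa$ suffices. The same chains show that for Conditional Value-at-Risk (CVaR) the possible saving is unbounded at every fixed level.

**Related work.** Thoppe et al. (2024) and Patel et al. (2026) give worst-case bounds for risk estimation in Markov cost processes. Grünewälder and Obermayer (2011) and Cheikhi and Russo (2023) compare Monte Carlo with estimators that use the Markov property, for expected values. There the benefit comes from pooling trajectories with different starting states, an effect that is absent here. Efficiency bounds are known for the mean return (Kallus and Uehara, 2020), its distribution function (Huang et al., 2022) and its quantiles (Cheng et al., 2026). Our Proposition 1 is a routine instance of that theory. We know of no earlier determination of the largest ratio between the Monte Carlo variance and the efficiency bound for a nonlinear risk measure.

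The closest relative of our projection inequality concerns independent signs. Keller and Klein (2019) prove that a halfspace of measure $\mu\le1/2$ has first-level Fourier weight $\Theta(\mu^2\log(1/\mu))$. We treat positive parts of additive functionals of arbitrary Markov chains, by a different method, and obtain the sharp leading constant. Our elementary bound $4\nu(1-\nu)$ combines Kantorovich's inequality with the classical device of testing against the linear form itself (Gotsman and Linial, 1994).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem formulation

A Markov cost process (MCP) $\mathcal M$ with horizon $T$ generates a Markov chain $s_0,\dots,s_{T-1}$ and, independently given the states, costs $C_t\sim C(s_t)$. Its cumulative cost is $Z=\sum_{t<T}\gamma^tC_t$. We assume $\mathbb E C_t^2<\infty$. The initial law and the kernels are unknown, and we observe $m$ independent trajectories.

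The MCP is *layered* if each state can occur at only one time, as in Example 1 of Patel et al. Layered MCPs are the same thing as time-inhomogeneous ones. An MCP is *finite* if it has finitely many states and cost values.

**Expectile.** Negating the costs exchanges $\nu$ and $1-\nu$, so we take $\nu\ge1/2$. Put
$$\kappa=\frac{\nu}{1-\nu},\qquad L=\log\kappa,\qquad \ell(x)=x+(\kappa-1)x_+ .$$
The expectile $\xi=\xi(\mathcal M)$ is the root of $\mathbb E\,\ell(Z-\xi)=0$. We call $\mathcal M$ *regular* if $\mathbb P(Z=\xi)=0$. This is Assumption 5′ of Patel et al.

**Estimators.** The Monte Carlo estimator $\hat\xi_m$ is the empirical expectile of the $m$ observed values of $Z$. For a finite MCP, the certainty-equivalence estimator $\tilde\xi_m$ is the expectile of $Z$ in the MCP whose initial, transition and cost laws are the empirical ones.

**Additive functionals.** List the $N=2T$ draws of a trajectory as $(\omega_1,\dots,\omega_N)=(s_0,C_0,s_1,C_1,\dots)$. Let $\mathcal F_i$ be generated by the first $i$ draws, and write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Let $u_i$ be the latest state among these draws, with $u_0$ constant, and let $e_i=(u_{i-1},\omega_i)$. Then $u_i$ is a function of $e_i$, and the law of $(e_{i+1},\dots,e_N)$ given $\mathcal F_i$ depends only on $u_i$.

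Let $\mathcal A$ be the space of sums $\sum_if_i(e_i)$ with square-integrable terms. It is closed in $L^2$ by Lemma 1 in Appendix A. We write $\Pi$ for the orthogonal projection onto $\mathcal A$ and $\|\cdot\|$ for the $L^2$ norm.

**Definition 1.** For a regular layered MCP, let $Y=\ell(Z-\xi)$ and $D=1+(\kappa-1)\mathbb P(Z>\xi)$, and set
$$\sigma_{\rm MC}^2=\frac{\|Y\|^2}{D^2},\qquad \sigma_*^2=\frac{\|\Pi Y\|^2}{D^2}.$$
The *gain* of the MCP is $\sigma^2_{\rm MC}/\sigma_*^2$. We write $G(\nu)$ for the supremum of the gain over all regular layered MCPs, of all horizons.

Proposition 1 below shows that the gain is the factor by which the number of trajectories can be reduced. Since $Z\in\mathcal A$, we have $G(1/2)=1$.

**Example 1.** Take $T=2$, one state per layer, and $Z=I_0+I_1$ with independent Bernoulli($p$) terms. At $p=1/(1+\sqrt\kappa)$ we have $\xi=1$ and $\|Y\|^2=\kappa(\kappa+1)p^2$. Also $Y-\Pi Y=(\kappa-1)(I_0-p)(I_1-p)$, whose squared norm is $\kappa(\sqrt\kappa-1)^2p^2$. Hence $\|Y\|^2/\|\Pi Y\|^2=(\kappa+1)/(2\sqrt\kappa)$. Slightly smaller values of $p$ give regular MCPs, so by continuity $G(\nu)\ge 1/\sqrt{4\nu(1-\nu)}$.

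## 3 Policy evaluation for expectiles

### 3.1 Efficient estimation

Let $\mathcal N_\varepsilon$ be the set of MCPs whose initial, transition and cost laws have densities in $[1-\varepsilon,1+\varepsilon]$ with respect to those of $\mathcal M$.

**Proposition 1.** *Let $\mathcal M$ be regular and layered.*

1. *We have $m\,\mathbb E(\hat\xi_m-\xi)^2\to\sigma^2_{\rm MC}$.*
2. *For every sequence of estimators $\xi_m$ and every $\varepsilon>0$,*
$$\liminf_{m\to\infty}\ \sup_{\mathcal M'\in\mathcal N_\varepsilon}m\,\mathbb E_{\mathcal M'}\big(\xi_m-\xi(\mathcal M')\big)^2\ge\sigma_*^2 .$$
*The corresponding bound for $\sqrt m$ times the mean absolute error is $\sqrt{2/\pi}\,\sigma_*$.*
3. *If $\mathcal M$ is finite, then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\ \sup_{\mathcal M'\in\mathcal N_\varepsilon}m\,\mathbb E_{\mathcal M'}\big(\tilde\xi_m-\xi(\mathcal M')\big)^2=\sigma_*^2 .$$

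*Proof.* See Appendix A.

This already settles the worst case. Let $\mathcal H_K$ be the class of MCPs of horizon $T$ with $\mathbb E(Z-\xi)^2\le K$. Theorem 1 of Patel et al. shows that, given $n$ transitions with a reset every $T$ steps, Monte Carlo has MSE at most $\kappa^2K/\lfloor n/T\rfloor$ on $\mathcal H_K$. Their lower bound on the mean absolute error is $3/(32\sqrt n)$.

**Proposition 2.** *Fix $\nu$, $T$ and $K>0$. As $n\to\infty$, the minimax MSE over $\mathcal H_K$ is $(1+o(1))\kappa^2KT/n$. The minimax mean absolute error is at least $(\sqrt{2/\pi}-o(1))\,\kappa\sqrt{KT/n}$.*

*Proof.* See Appendix A.

Any first-order improvement must therefore depend on the instance.

### 3.2 A projection inequality

For $X\in\mathcal A$, testing $X_+$ against $X$ gives $\|\Pi X_+\|\,\|X\|\ge\|X_+\|^2$. The next result improves this when $X_+$ is much smaller than $X_-$. Here and below, $c$ and $\kappa_0$ denote absolute constants.

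**Theorem 1.** *For every layered MCP, every $X\in\mathcal A$ and every $\kappa\ge\kappa_0$,*
$$\|\Pi X_+\|\,\sqrt{\|X_-\|^2+\kappa\|X_+\|^2}\ \ge\ \big(\sqrt{2L}-c\log L\big)\,\|X_+\|^2 .$$

*Proof.* See Appendix B.

The proof builds a better test function from the martingales $1+(\kappa-1)\mathbb P(X>x\mid\mathcal F_i)$. Each of them depends on the cost accumulated so far. Integrating over the threshold $x$ removes this dependence and produces an additive functional.

### 3.3 The largest gain over Monte Carlo

**Lower bound.** Neither of the following bounds depends on the horizon or the number of states.

**Theorem 2.** *Every regular layered MCP satisfies $\sigma_*^2\ge4\nu(1-\nu)\,\sigma^2_{\rm MC}$. If $\kappa\ge\kappa_0$, it also satisfies*
$$\sigma_*^2\ \ge\ \frac{\sqrt{8L}-c\log L}{\kappa}\,\sigma^2_{\rm MC}.$$

*Proof.* See Appendix C.

**Upper bound.** Consider a random walk with a small downward drift. A high cost occurs only when the walk climbs from the bottom of its range to the top, which is rare. Other trajectories descend through the same states much more often. They supply the transition probabilities from which the probability of a climb can be computed.

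**Theorem 3.** *For every $\kappa\ge\kappa_0$ and $\gamma\in(0,1]$, there is a finite regular layered MCP with costs in $[0,1]$, horizon $O(L^7)$ and $O(L^2)$ states per layer, such that*
$$\sigma_*^2\ \le\ \frac{\sqrt{8L}+c}{\kappa}\,\sigma^2_{\rm MC}.$$

*Proof.* See Appendix D.

Together with Example 1, the two theorems give our main result.

**Corollary 1.** *For every $\nu$,*
$$\frac1{\sqrt{4\nu(1-\nu)}}\le G(\nu)\le\frac1{4\nu(1-\nu)},$$
*and as $\nu\to1$,*
$$G(\nu)=\frac{\kappa}{\sqrt{8\log\kappa}+O(\log\log\kappa)} .$$

**Remark 1.** At the levels $0.65$, $0.8$ and $0.9$ used in the experiments of Patel et al., the gain is at most $1.10$, $1.57$ and $2.78$. Theorem 3 also shows that the leading constant in Theorem 1 is sharp, since a larger one would improve Theorem 2.

**Remark 2.** CVaR admits no such bound. Fix a tail mass $a\in(0,1)$. In the chain of Appendix D, $Z\in\{-1,0,1\}$, and $\mathbb P(Z>0)<a<\mathbb P(Z\ge0)$ for large $\kappa$. Near this instance CVaR equals $\mathbb E Z_+/a$. The proof of Proposition 1(3) then gives the gain $\operatorname{Var}(Z_+)/\operatorname{Var}(\Pi Z_+)$. By (7) and (9), this tends to infinity along the family while $a$ stays fixed.

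**Remark 3.** Layering excludes a different saving, which comes from knowing that the same kernel acts at several times. That saving exists even for the mean: with one state and $\gamma=0$, each trajectory contains $T$ independent copies of $Z$. Any MCP becomes layered once time is added to its state. Theorem 2 then applies to estimators that must tolerate time-varying kernels.

## 4 Conclusions

Monte Carlo expectile evaluation is asymptotically minimax, with the exact constant. On individual layered instances, the largest possible reduction in the number of trajectories is a factor asymptotic to $\kappa/\sqrt{8\log\kappa}$. These statements concern many trajectories from a fixed instance. The exact value of $G(\nu)$ at a fixed level $\nu\ne1/2$ remains open.

## References

- D. L. Burkholder (1973). Distribution function inequalities for martingales. *Annals of Probability*.
- D. Cheikhi and D. Russo (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.
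- Z. Cheng, Y. Peng and Z. Zhang (2026). Statistical efficiency and inference of quantile distributional reinforcement learning. arXiv:2607.08444.
- C. Gotsman and N. Linial (1994). Spectral properties of threshold functions. *Combinatorica*.
- S. Grünewälder and K. Obermayer (2011). The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning*.
- H. Holzmann and B. Klar (2016). Expectile asymptotics. *Electronic Journal of Statistics*.
- A. Huang, L. Leqi, Z. C. Lipton and K. Azizzadenesheli (2022). Off-policy risk assessment in Markov decision processes. arXiv:2209.10444.
- N. Kallus and M. Uehara (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*.
- N. Keller and O. Klein (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*.
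- W. K. Newey and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica*.
- S. R. Patel, S. Gupte, S. Pachal, Prashanth L. A. and S. P. Bhat (2026). Reinforcement learning with an expectile-based objective. arXiv:2602.09300.
- G. Thoppe, Prashanth L. A. and S. P. Bhat (2024). Risk estimation in a Markov cost process: lower and upper bounds. *ICML*.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.

## A Proofs of Propositions 1 and 2

Let $\mathcal A_i$ be the space of square-integrable functions of $e_i$ with conditional mean zero given $u_{i-1}$.

**Lemma 1.** *The space $\mathcal A$ is the orthogonal sum of the constants and $\mathcal A_1,\dots,\mathcal A_N$. For $U\in L^2$,*
$$\|\Pi U\|^2=(\mathbb EU)^2+\sum_i\big\|\mathbb E[U\mid e_i]-\mathbb E[U\mid u_{i-1}]\big\|^2. \tag{1}$$

*Proof.* Elements of $\mathcal A_i$ are martingale differences, so these closed spaces are orthogonal to each other and to the constants. If $X=\sum_jf_j(e_j)$, then $\mathbb E_iX$ is $\sum_{j\le i}f_j(e_j)$ plus a function of $u_i$. Hence $\mathbb E_iX-\mathbb E_{i-1}X\in\mathcal A_i$, which gives the decomposition. The projection of $U$ onto $\mathcal A_i$ is $\mathbb E[U\mid e_i]-\mathbb E[U\mid u_{i-1}]$. ∎

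*Proof of Proposition 1.* **Part 1.** If $\mathbb EZ^2<\infty$ and $\mathbb P(Z=\xi)=0$, then $\sqrt m(\hat\xi_m-\xi)$ converges in law to $\mathcal N(0,\sigma^2_{\rm MC})$ (Holzmann and Klar, 2016). Since $\ell$ has slope at least one, $|\hat\xi_m-\xi|\le|\bar Y_m|$, where $\bar Y_m$ is the sample mean of $Y$. The sequence $m\bar Y_m^2$ is uniformly integrable, so the second moments converge.

**Part 2.** Choose bounded $h_i\in\mathcal A_i$, centered for every value of $u_{i-1}$, with $h=\sum_ih_i\neq0$. Multiply the conditional law of draw $i$ by $1+\theta h_i$. Since $\mathcal M$ is layered, this defines an MCP in $\mathcal N_\varepsilon$ for small $|\theta|$. Its trajectory density is $\prod_i(1+\theta h_i)$. The family is therefore differentiable in quadratic mean at $0$, with Fisher information $\|h\|^2$.

Let $\xi^\theta$ be its expectile. We differentiate it as in the policy gradient theorem of Patel et al. Since $\mathbb E_\theta Y=O(\theta)$ and $\ell$ has slope at least one, $\xi^\theta-\xi=O(\theta)$. By regularity and dominated convergence,
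$$0=\mathbb E_\theta\,\ell(Z-\xi^\theta)=-D(\xi^\theta-\xi)+\theta\,\mathbb E[hY]+o(\theta).$$
Thus the derivative of $\xi^\theta$ at $0$ is $\mathbb E[hY]/D$.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For such a family and a bowl-shaped loss, it bounds the local asymptotic maximum risk of any estimator sequence below by the risk of a centered normal error. The variance of that error is the squared derivative divided by the information, here $(\mathbb E[hY])^2/(D^2\|h\|^2)$. The admissible $h$ are dense among the centered elements of $\mathcal A$, and $\mathbb EY=0$. So the supremum of this variance is $\sigma_*^2$.

**Part 3.** Discard outcomes of probability zero. Let $z'$ be the vector of probabilities $\mathbb P_{\mathcal M'}(e_i=e)$, and let $\hat z$ be its empirical version. These vectors determine the kernels, so $\xi(\mathcal M')=\Psi(z')$ and $\tilde\xi_m=\Psi(\hat z)$ for one bounded function $\Psi$. No possible value of $Z$ equals $\xi$, so the expectile equation is locally linear in its unknown. Hence $\Psi$ is smooth near the vector of $\mathcal M$.

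By Taylor's formula, the error is the sample mean of a centered additive functional $\chi_{\mathcal M'}$, plus $O(|\hat z-z'|^2)$. The functional depends continuously on $\mathcal M'$. The remainder has second moment $O(m^{-2})$, uniformly on $\mathcal N_\varepsilon$ for small $\varepsilon$. Differentiating along the families of Part 2 gives $\mathbb E[h\chi_{\mathcal M}]=\mathbb E[hY]/D$ for every centered $h\in\mathcal A$. Hence $\chi_{\mathcal M}=\Pi Y/D$, and the claim follows. ∎

*Proof of Proposition 2.* The upper bound is that of Patel et al. For the lower bound, take one state per layer. Let $C_0$ be a positive multiple of a Bernoulli($p$) variable, and let all other costs vanish. Then $\Pi Y=Y$. As $p\to0$, we have $D\to1$ and $\|(Z-\xi)_-\|^2/\|(Z-\xi)_+\|^2\to0$.

Choose the multiple so that $\mathbb E(Z-\xi)^2=(1-p)K$. Then $\sigma_*^2\to\kappa^2K$, and $\mathcal N_\varepsilon\subset\mathcal H_K$ for small $\varepsilon$. The data are contained in $\lceil n/T\rceil$ trajectories. Apply Proposition 1(2), and then let $p\to0$. ∎

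## B Proof of Theorem 1

From here on, all implied constants are absolute. We need three lemmas. For $r>0$, define
$$\psi(r)=\frac{2r\log r}{r-1}-2,\quad\psi(1)=0,\qquad \varphi(r)=r-1-\log r .$$

**Lemma 2.** *For all $r>0$,*
$$\psi(r)-\psi(1/r)=2\log r,\qquad r\psi(1/r)=\psi(r)-2(r-1),$$
$$|\psi(r)|\le2|\log r|,\qquad\log r\le\psi(r)\le r-1,\qquad\psi(r)^2\le2\varphi(r).$$

*Proof.* Both identities follow from $\psi(1/r)=2\log r/(r-1)-2$. Let $w=1+t(r-1)$, where $t$ has density $2(1-t)$ on $[0,1]$. Taylor's formula for $r\log r$ and for $\log r$ gives
$$\psi(r)=(r-1)\,\mathbb E[w^{-1}],\qquad 2\varphi(r)=(r-1)^2\,\mathbb E[w^{-2}].$$
Hence $\psi(r)\le r-1$, and $\psi^2\le2\varphi$ by Jensen's inequality. Both $\psi(r)$ and $-\psi(1/r)$ have the sign of $\log r$, so the first identity gives $|\psi(r)|\le2|\log r|$. Finally, $\psi(e^x)=x+x\coth(x/2)-2\ge x$. ∎

**Lemma 3.** *Let $M_0,\dots,M_N$ be a martingale with $M_0$ constant and $M_N\in\{1,\kappa\}$. Put $p=\mathbb P(M_N=\kappa)$, $q=1-p$, $r_i=M_i/M_{i-1}$, and*
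$$S=\Big(\sum_i\psi(r_i)^2\Big)^{1/2},\qquad R=\sum_i\big(\psi(r_i)-\mathbb E_{i-1}\psi(r_i)\big).$$
*The following hold for every $v>0$.*

1. $\mathbb P(S>v)\le\kappa p\min\{6/v,\ 384/v^4\}$.
2. $\mathbb P(S>v)\le q(1+6/v)$. *If $v^2>2L$, then also* $\mathbb P(S>v)\le384Lq/(v^2-2L)^2$.
3. $R\ge\log(M_N/M_0)$, *and* $\mathbb P\big(M_N=\kappa,\ |R-2\log(M_N/M_0)|>v\big)\le2Lp/v^2$.

*Proof.* Note that $M_0-1\le\kappa p$ and $1-M_0/\kappa\le q$. Let $d\mathbb P^*=(M_N/M_0)\,d\mathbb P$. Then $1/M_i$ is a $\mathbb P^*$-martingale, and for every event $E$,
$$\mathbb P(E,\ M_N=\kappa)\le(M_0/\kappa)\,\mathbb P^*(E). \tag{2}$$

**Step 1: Small $v$.** A bounded nonnegative supermartingale $z$ with constant $z_0$ satisfies
$$\mathbb P\Big(\sum_i(z_i-z_{i-1})^2>v^2\Big)\le3z_0/v. \tag{3}$$
This is a weak-type inequality as in Burkholder (1973), and we recall the argument. The process $y_i=(v-z_i)_+$ is a nonnegative submartingale, so
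$$\mathbb E\sum_i(y_i-y_{i-1})^2\le\mathbb Ey_N^2-y_0^2\le2vz_0.$$
The squared increments of $y$ and $z$ agree unless $\max_i z_i>v$, an event of probability at most $z_0/v$. Markov's inequality gives (3).

Apply (3) to $z=\log M$, and use $|\psi(r)|\le2|\log r|$. This gives $\mathbb P(S>v)\le6(\log M_0)/v\le6\kappa p/v$. Next, apply (3) under $\mathbb P^*$ to $z=\log(\kappa/M)$. With (2), this gives
$$\mathbb P(S>v,\ M_N=\kappa)\le\frac{M_0}{\kappa}\cdot\frac6v\Big(\frac\kappa{M_0}-1\Big)\le\frac{6q}v .$$
The first bounds in parts 1 and 2 follow.

**Step 2: Large $v$.** Let $\zeta(r)=r-1$ for $r\le1$, and $\zeta(r)=\log r+\psi(r)^2/2$ for $r>1$. By Lemma 2,
$$\log r+\psi(r)^2/2\le\zeta(r)\le r-1 .$$
Also $\zeta^2\le96\varphi$. For $r\le1$, this follows from $(r-1)^2\le2\varphi(r)$. For $r=e^x>1$, it follows from $(x+2x^2)^2\le96(x^2/2+x^3/6+x^4/24)$.

Let $\Xi=\sum_i(\zeta(r_i)-\mathbb E_{i-1}\zeta(r_i))$. Since $\mathbb E_{i-1}\zeta(r_i)\le0$ and $M_N\ge1$,
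$$S^2/2\le\log M_0+\Xi .$$
Moreover, $\mathbb E\Xi=0$ and
$$\mathbb E\Xi^2\le96\,\mathbb E\sum_i\varphi(r_i)=96\,\mathbb E\log(M_0/M_N)\le96\min\{\log M_0,\ Lq\}.$$
Hence $\mathbb ES^4\le4(\log^2M_0+96\log M_0)\le384(M_0-1)$, which completes part 1. Since $\log M_0\le L$, Chebyshev's inequality for $\Xi$ completes part 2.

**Step 3: The sum $R$.** The bounds $\log r\le\psi(r)\le r-1$ give $R\ge\sum_i\psi(r_i)\ge\log(M_N/M_0)$. By the second identity of Lemma 2,
$$\mathbb E^*_{i-1}\psi(1/r_i)=\mathbb E_{i-1}[r_i\psi(1/r_i)]=\mathbb E_{i-1}\psi(r_i).$$
The first identity then gives
$$R-2\log(M_N/M_0)=\sum_i\big(\psi(1/r_i)-\mathbb E^*_{i-1}\psi(1/r_i)\big).$$
The right side is a sum of $\mathbb P^*$-martingale differences. Its second moment under $\mathbb P^*$ is at most
$$2\,\mathbb E^*\sum_i\varphi(1/r_i)=2\,\mathbb E^*\log(M_N/M_0)\le2L\,\mathbb P^*(M_N=\kappa)=2L\kappa p/M_0 .$$
Chebyshev's inequality and (2) finish the proof. ∎

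**Lemma 4.** *Let $J(x)\ge0$, $x>0$, be a jointly measurable process, and let $U\ge0$ be a random variable. Suppose that $\mathbb P(J(x)>v)\le\eta(v)\,\mathbb P(U\ge x)$ for all $x,v>0$. Then*
$$\Big\|\int_0^\infty J(x)\,dx\Big\|\le\|U\|\int_0^\infty\sqrt{\eta(v)}\,dv .$$

*Proof.* Let $E_v=\{x>0:J(x)>v\}$. Its Lebesgue measure satisfies $|E_v|^2\le\int_{E_v}2x\,dx$, so $\mathbb E|E_v|^2\le\eta(v)\|U\|^2$. Apply Minkowski's inequality to $\int J(x)\,dx=\int|E_v|\,dv$. ∎

*Proof of Theorem 1.* Both sides are continuous in $X\in L^2$, so we may take $X=\sum_if_i(e_i)$ with bounded $f_i$. For $x\in\mathbb R$, let
$$M_i(x)=1+(\kappa-1)\,\mathbb P(X>x\mid\mathcal F_i).$$
Define $r_i(x)$, $S(x)$ and $R(x)$ as in Lemma 3. All $r_i(x)$ equal one outside a fixed bounded interval. Put $W=\int_{\mathbb R}R(x)\,dx$.

**Step 1: $W$ is additive.** Let $F_i(u,y)=\mathbb P(\sum_{j>i}f_j(e_j)>y\mid u_i=u)$. The substitution $y=x-\sum_{j<i}f_j(e_j)$ gives
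$$w_i:=\int_{\mathbb R}\psi(r_i(x))\,dx=\int_{\mathbb R}\psi\left(\frac{1+(\kappa-1)F_i(u_i,\,y-f_i(e_i))}{1+(\kappa-1)F_{i-1}(u_{i-1},\,y)}\right)dy .$$
This is a bounded function of $e_i$ alone. Hence $W=\sum_i(w_i-\mathbb E_{i-1}w_i)\in\mathcal A$.

**Step 2: $W$ is small.** Orthogonality and Minkowski's inequality give
$$\|W\|^2\le\mathbb E\sum_iw_i^2\le\Big\|\int_{\mathbb R}S(x)\,dx\Big\|^2 .$$
By Lemma 3(1) and Lemma 4, the integral over $x>0$ has norm $O(\sqrt\kappa\,\|X_+\|)$. For $x<0$, the quantity $q$ in Lemma 3 is $\mathbb P(X_-\ge|x|)$. Put $a=\sqrt{2L}$. By Lemma 3(2) and Lemma 4, the integral over $x<0$ has norm at most $\|X_-\|$ times
$$\int_0^{a+1}\sqrt{1+6/v}\,dv+\int_{a+1}^\infty\frac{\sqrt{192}\,a}{v^2-a^2}\,dv\le a+O(\log L).$$
Next, let $b=\int_0^\infty\log M_0(x)\,dx$. By Chebyshev's inequality,
$$0\le b\le\int_0^\infty\log\big(1+\kappa\|X_+\|^2/x^2\big)\,dx=\pi\sqrt\kappa\,\|X_+\| .$$
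Therefore
$$\|W+2b\|\le\big(a+O(\log L)\big)\sqrt{\|X_-\|^2+\kappa\|X_+\|^2}. \tag{4}$$

**Step 3: $W$ is large where $X$ is positive.** For $x>0$, let
$$J(x)=\mathbb I\{X>x\}\,\big(2\log(\kappa/M_0(x))-R(x)\big)_+ .$$
By Lemma 3(3), $J(x)\le L$ and $\mathbb P(J(x)>v)\le\mathbb P(X>x)\min\{1,a^2/v^2\}$. Lemma 4 gives
$$\Big\|\int_0^\infty J(x)\,dx\Big\|\le\|X_+\|\int_0^L\min\{1,a/v\}\,dv=O(a\log L)\,\|X_+\| .$$
For every $x>0$,
$$R(x)\ge2L\,\mathbb I\{X>x\}-2\log M_0(x)-J(x).$$
When $X>x$, this follows from the definition of $J$. Otherwise it follows from $R(x)\ge-\log M_0(x)$. On $\{X>0\}$ we also have $R(x)\ge\log(\kappa/M_0(x))\ge0$ for all $x<0$. Integrating, we find that $W+2b\ge2LX_+-\int_0^\infty J(x)\,dx$ on $\{X>0\}$. Hence
$$\mathbb E[X_+(W+2b)]\ge\big(a^2-O(a\log L)\big)\|X_+\|^2. \tag{5}$$

Since $W+2b\in\mathcal A$, the left side of (5) is at most $\|\Pi X_+\|\,\|W+2b\|$. Combining this with (4) proves the theorem. ∎

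## C Proof of Theorem 2

For $X\in\mathcal A$, write $A=\|X_+\|^2$, $B=\|X_-\|^2$ and $V=\|\Pi X_+\|^2$. We have $\Pi\ell(X)=X+(\kappa-1)\Pi X_+$ and $\mathbb E[X\,\Pi X_+]=A$. Hence
$$\|\ell(X)\|^2=B+\kappa^2A,\qquad\|\Pi\ell(X)\|^2=B+(2\kappa-1)A+(\kappa-1)^2V. \tag{6}$$

Take $X=Z-\xi$, which is nonzero by regularity. Then
$$\|\Pi Y\|^2\ge\frac{(\mathbb E[XY])^2}{\|X\|^2}=\frac{(B+\kappa A)^2}{A+B}.$$
The numbers $B+\kappa^2A$ and $\kappa(A+B)$ have sum $(\kappa+1)(B+\kappa A)$. By the AM–GM inequality,
$$4\kappa(A+B)\|Y\|^2\le(\kappa+1)^2(B+\kappa A)^2.$$
Thus $\|\Pi Y\|^2/\|Y\|^2\ge4\kappa/(\kappa+1)^2=4\nu(1-\nu)$.

For the second bound, let $\Lambda=\sqrt{8L}-2c\log L$, with $c$ from Theorem 1. It is positive for large $\kappa$. By (6), AM–GM and Theorem 1,
$$\|\Pi Y\|^2\ge(B+\kappa A)+(\kappa-1)^2V\ge2(\kappa-1)\sqrt{V(B+\kappa A)}\ge(\kappa-1)\Lambda A .$$
Also, $\|Y\|^2-\|\Pi Y\|^2=(\kappa-1)^2(A-V)\le(\kappa-1)^2A$. So the gain is at most $1+(\kappa-1)/\Lambda$. For large $\kappa$, this is at most $\kappa/(\Lambda-1)$. Enlarging $c$ gives the claim. ∎

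## D Proof of Theorem 3

Throughout, $\kappa$ is sufficiently large.

**Step 1: The walk.** Let $k=\lceil L^2\rceil+1$, and define $\rho$ by $\rho^{k-1}=\kappa\sqrt{2L}$. Then $\rho=1+(1+o(1))/L$. Consider the walk on $\{0,\dots,k\}$ that is stopped at both ends. It steps up with probability $p_\uparrow=1/(1+\rho)$ and down with probability $p_\downarrow=\rho/(1+\rho)$. From $j$, it ends at $k$ with probability $H(j)=(\rho^j-1)/(\rho^k-1)$. Put
$$\beta=1-H(k-1)=\frac{1+o(1)}L,\qquad\alpha=H(1)=\frac{\beta}{\kappa\sqrt{2L}} .$$
For $0<j<k$, let
$$d_j=p_\uparrow\big(H(j+1)-H(j)\big)=p_\downarrow\big(H(j)-H(j-1)\big).$$
Started at $j$, the walk never returns to $j$ with probability $d_j/(1-H(j))+d_j/H(j)$. It reaches $j$ from $1$ with probability $\alpha/H(j)$, and from $k-1$ with probability $\beta/(1-H(j))$. The expected numbers of visits to $j$ from $1$ and from $k-1$ are therefore
$$\Gamma_{\rm lo}(j)=\frac{\alpha(1-H(j))}{d_j},\qquad\Gamma_{\rm hi}(j)=\frac{\beta H(j)}{d_j}\ge\beta .$$

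The downward drift is at least $1/(3L)$, so the expected duration is at most $4L^3$ from any start. Each block of $\lceil8L^3\rceil$ steps thus ends the walk with conditional probability at least $1/2$. Let $T_0=\lceil L^5\rceil$ and $\delta=\kappa^{-10}$. From any start, the expected number of steps $n\ge T_0$ at which the walk is still running is $e^{-\Omega(L^2)}\le\delta$.

**Step 2: The MCP.** Let $T=kT_0$. Each layer has the states *wait*, *low*, *high* and $0,\dots,k$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$.

- Before time $\tau$, the state is *wait*.
- If $T_0\le\tau<T-3T_0$, the state at time $\tau$ is *low* or *high* with equal probability. Otherwise it is *high*.
- From *low* the chain moves to $1$, and from *high* it moves to $k-1$. It then follows the walk. From $0$ and from $k$ it moves to $0$.

This is a layered Markov chain. The cost at time $t$ is $-\gamma^{-t}$ in *high*, $+\gamma^{-t}$ in $k$, and zero elsewhere. Adding $\gamma^{-t}$ throughout layer $t$ and multiplying all costs by $\gamma^{T-1}/2$ puts them in $[0,1]$. This changes $Z$ by an increasing affine map and preserves the gain, so we work with the original costs.

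Now $Z=1$ if the chain enters at *low* and reaches $k$, and $Z=-1$ if it enters at *high* and does not reach $k$. Otherwise $Z=0$. Use the notation of (6) with $X=Z$. The entrance time falls outside $[T_0,T-3T_0)$ with probability $4/k=O(\beta/L)$. Hence
$$A=\mathbb P(Z=1)=\frac\alpha2\big(1+O(1/L)\big),\qquad B=\mathbb P(Z=-1)=\frac\beta2\big(1+O(1/L)\big). \tag{7}$$

**Step 3: The projection.** We bound $V=\|\Pi Z_+\|^2$ using (1). Deterministic draws contribute nothing. While the chain waits, its state determines its past. So the constant term, the initial draw and the transitions out of *wait* together contribute $\|\mathbb E[Z_+\mid\tau,s_\tau]\|^2\le\alpha^2$.

Let $\mu_t^{\rm lo}(j)$ be the probability of entering at *low* and being at $j$ at time $t$. Define $\mu^{\rm hi}_t(j)$ likewise. Let $H_t(j)$ be the probability of reaching $k$ by time $T-1$, starting from $j$ at time $t$. For $0<j<k$, the transition out of $j$ at time $t$ contributes
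$$\frac{\mu_t^{\rm lo}(j)^2}{\mu_t^{\rm lo}(j)+\mu_t^{\rm hi}(j)}\;p_\uparrow p_\downarrow\,\big(H_{t+1}(j+1)-H_{t+1}(j-1)\big)^2. \tag{8}$$
This is at most $\mu_t^{\rm lo}(j)$. It therefore vanishes for $t\le T_0$, and its sum over all $j$ and all $t\ge T-2T_0$ is at most $\delta$. At the remaining times, Step 1 gives
$$\mu_t^{\rm lo}(j)\le\frac{\Gamma_{\rm lo}(j)}{2T},\qquad\mu_t^{\rm hi}(j)\ge\frac{\Gamma_{\rm hi}(j)-\delta}{2T},\qquad|H_{t+1}-H|\le\delta .$$
Here $\Gamma_{\rm hi}(j)\ge\beta$ and $H(j+1)-H(j-1)=d_j/(p_\uparrow p_\downarrow)\ge\alpha\ge\kappa^{-2}$. So the terms $\delta$ cause a relative error $O(1/\kappa)$. The sum of (8) over these times and all $j$ is thus at most $\frac12+O(1/\kappa)$ times
$$\sum_{j=1}^{k-1}\frac{\Gamma_{\rm lo}(j)^2}{\Gamma_{\rm hi}(j)}\,\frac{d_j^2}{p_\uparrow p_\downarrow}\ \le\ \frac{\alpha^2}{\beta p_\uparrow}\sum_{j=1}^{k-1}\frac{H(j)-H(j-1)}{H(j)}\ \le\ \frac{\alpha^2}{\beta}(1+\rho)\Big(1+\log\frac1\alpha\Big).$$
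In the last step, the term $j=1$ equals one and each later term is at most $\log(H(j)/H(j-1))$. Since $\log(1/\alpha)=L+O(\log L)$, we obtain
$$V\le\frac{\alpha^2}\beta\big(L+O(\log L)\big)=\frac{\beta}{2\kappa^2}\Big(1+O\Big(\frac{\log L}L\Big)\Big). \tag{9}$$
By (7), $\kappa A=O(\beta/\sqrt L)$. Substituting (7) and (9) into (6) gives
$$\|\Pi\ell(Z)\|^2\le\beta\big(1+O(L^{-1/2})\big),\qquad\|\ell(Z)\|^2\ge\frac{\kappa\beta}{\sqrt{8L}}\big(1-O(1/L)\big). \tag{10}$$

**Step 4: The expectile.** Since $B>\kappa A$, solving the expectile equation on $(-1,0)$ gives
$$\xi=-\frac{B-\kappa A}{\kappa(1-B)+B}\in(-1,0).$$
In particular, the MCP is regular. Moreover,
$$|Y-\ell(Z)|\le\kappa|\xi|\le\frac{B}{1-B}=O\big(\sqrt{\beta/L}\big).$$
By the triangle inequality, both bounds in (10) hold with $Y$ in place of $\ell(Z)$, with relative error $O(L^{-1/2})$. Hence
$$\frac{\sigma_*^2}{\sigma_{\rm MC}^2}=\frac{\|\Pi Y\|^2}{\|Y\|^2}\le\frac{\sqrt{8L}+O(1)}{\kappa}.\qquad∎$$
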